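# Minimax Optimality of the Laplace–Fisher Gate and the Reference Complexity of Score Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score of an Ornstein–Uhlenbeck (OU) marginal is a posterior expectation, which can be estimated by blending the Tweedie and target-score signals. Duston and Bui-Thanh proved that the best constant matrix blend is a resolvent $G_\star$ of the averaged target Hessian. We compare this gate with every measurable estimator built from $N$ posterior samples and the exact target derivatives, of any fixed order, at those samples. If only the posterior covariance and the averaged Hessian are bounded, the gate is exactly minimax, for every $N$ and every dimension $d$. If the posterior curvature is also known pointwise up to a factor $1+\varepsilon\le2$, the minimax risk is of order
$$
\frac{\sup\mathcal R(G_\star)}{N\,k_\star},\qquad
k_\star=\frac{\log(eNd)}{\log\bigl(e+d/\log(eNd)\bigr)},
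$$
for large $d$ and all $N\le e^{c_0d}$. Here $\mathcal R(G_\star)$ is the conditional risk of the gate, and the supremum is over the target class. The constants do not depend on dimension, diffusion time, or anisotropy. In this class the gate is therefore rate optimal if and only if $N$ is at most polynomial in $d$. For larger banks, an explicit Hessian-based estimator improves on it by the unbounded factor $k_\star$, and no estimator does better.

The following symbols recur throughout.

| Notation | Meaning |
|---|---|
| $(y,t)$; $\alpha,\gamma$ | fixed query with $t>0$; $\alpha=e^{-t}$, $\gamma=1-e^{-2t}$ |
| $p_0,s_0,H_0$ | target density, $\nabla\log p_0$, $-\nabla^2\log p_0$ |
| $\rho,m,\Sigma$ | OU posterior at $(y,t)$, its mean, its covariance |
| $A_0(x),A$ | $\alpha^2I+\gamma H_0(x)$ and its posterior average |
| $G_\star,\mathcal R(G)$ | the gate $\alpha^2A^{-1}$; conditional trace risk of a gate $G$ |
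| $\mathfrak R_N,\mathfrak R_N^{\rm E}$ | minimax risk without and with energy values |

For functions of the clean state, $\mathbb E$ and $\|\cdot\|$ denote the mean and $L^2$ norm under $\rho$. The Euclidean norm is $|\cdot|$. The positive constants $c,C$ may change between lines and depend at most on the derivative order $r$.

## 1 Introduction

### 1.1 Score estimation from a reference bank

A reverse diffusion sampler needs the score $s_t=\nabla\log p_t$ of the law of $Y_t=\alpha X_0+\sqrt\gamma\,\xi$, where $X_0\sim p_0$ and $\xi$ is an independent standard Gaussian. This score is an average over the posterior of $X_0$ given $Y_t=y$. In scientific applications the samples used for that average come with gradients and Hessians of $\log p_0$. We determine how much accuracy this information can provide.

### 1.2 One identity and one comparison class

The Laplace–Fisher Gate Identity (LFGI) [1, Theorem 6.5] answers the question for linear blends. Let $b$ be the Tweedie signal and $\delta$ its disagreement with the target-score signal. Among the signals $b+G\delta$ with $G$ a constant matrix, the variance is smallest at
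$$
G_\star=\alpha^2\bigl(\alpha^2I+\gamma\,\mathbb E[H_0(X_0)\mid Y_t=y]\bigr)^{-1}.
$$
Averaging this signal over $N$ independent posterior samples gives mean-squared error $\mathcal R(G_\star)/N$.

### 1.3 Why the normal equation is insufficient

The identity is proved by least squares over constant matrices, so it does not constrain other uses of the bank. An estimator could fit the energy, use a gate that varies with the sample, or combine samples nonlinearly. Because the derivatives are exact, nonlinear methods can even beat the $1/N$ rate in fixed dimension [11]. Deciding whether $G_\star$ can be improved requires a lower bound for all estimators and noiseless data.

### 1.4 Main contribution

We prove two minimax theorems.

Theorem 4.2 extends the optimality in LFGI from constant gates to all estimators, with the same optimal value. For any target, $\mathcal R(G_\star)/N$ is the exact minimax risk over the targets whose posterior covariance and averaged Hessian are no larger.

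Theorem 5.2, our principal result, adds pointwise curvature bounds. It shows that the best possible worst-case gain over LFGI is of order $k_\star$. This factor is of order $1+\log N/\log d$ when $\log N\le d^{0.99}$, and of order $d$ when $N=e^{c_0d}$. The upper bound uses only gradients and Hessians. The lower bound also allows energy values and derivatives of any fixed order.

## 2 Related Work

The two underlying identities are Tweedie's formula [2] and the target-score identity [3]. Optimal scalar blends appear in [4, 5], time-dependent matrix blends in [6], and the query-dependent matrix gate in [1]. Appendix E of [7] optimizes the coefficient of a given matrix-valued Stein control variate. Each of these results is optimal within a prescribed family of signals.

Polynomial Stein control variates are due to Assaraf and Caffarel [8] and Mira, Solgi, and Imparato [9]. Regularized, kernel, and growing families are studied in [10, 11, 12]. Our estimator belongs to this tradition, and we make no claim to the idea. Minimax results for control variates in Sobolev classes of fixed dimension are given in [13]. Bizeul and Klartag [14] found the rate $\log d/\log N$ for noisy regression of Lipschitz functions. In our problem the observations are noiseless, they include derivatives, and the unknown function also determines the sampling law.

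Several tools are borrowed. Lemma B.1 is the heat-flow decay argument behind Gaussian-rate polynomial approximation. That result was announced by Bizeul and Klartag, is proved in [15, 16], and builds on Klartag and Putterman [17]. Theorem 4.2 combines the classical Bayes proof that a sample mean is minimax [18] with Bakhvalov's device of independent perturbations on small cells [19]. The random field in Section 7 is a variant of the mixed spherical spin-glass Hamiltonian.

## 3 Theory: From Optimal Gates to Optimal Estimators

### 3.1 The OU posterior and the gate

**Assumption 3.1 (Targets).** An integer $r\ge2$ is fixed. A target is a positive $C^r$ probability density on $\mathbb R^d$ for which $H_0$ grows at most polynomially.

The posterior $\rho(x)\propto p_0(x)e^{-|y-\alpha x|^2/(2\gamma)}$ then has all moments, and the integrations by parts below have no boundary terms. Put
$$
b=\frac{\alpha x-y}{\gamma},\qquad \delta=\frac{s_0}{\alpha}-b=\frac1\alpha\nabla\log\rho .
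$$
Then $\mathbb E\delta=0$ and
$$
s_t(y)=\mathbb Eb=(\alpha m-y)/\gamma. \tag{1}
$$
The Fisher information of $\rho$ is $A/\gamma\succ0$, and $\mathbb E[b\delta^\top]=-I/\gamma$ [1, Lemmas 6.3–6.4]. Hence
$$
\operatorname{Cov}(b+G\delta)=\frac{\alpha^2}{\gamma^2}\Sigma-\frac{G+G^\top}{\gamma}+\frac{GAG^\top}{\alpha^2\gamma}. \tag{2}
$$
The risk $\mathcal R(G)$ is the trace of (2). At $G_\star=\alpha^2A^{-1}$,
$$
\operatorname{Cov}(b+G_\star\delta)=\frac{\alpha^2}{\gamma^2}\bigl(\Sigma-\gamma A^{-1}\bigr). \tag{3}
$$

### 3.2 Banks and minimax risk

**Definition 3.2 (Posterior bank).** A bank consists of independent samples $X_1,\dots,X_N\sim\rho$ and the tensors $\nabla^i\log p_0(X_l)$ for $1\le i\le r$. For a class $\mathcal C$ of targets, let
$$
\mathfrak R_N(\mathcal C)=\inf_{\widehat s}\sup_{p_0\in\mathcal C}\mathbb E\,|\widehat s-s_t(y)|^2 .
$$
The infimum is over all measurable, possibly randomized, functions of the bank. We write $\mathfrak R_N^{\rm E}(\mathcal C)\le\mathfrak R_N(\mathcal C)$ for the same quantity when the differences $\log p_0(X_l)-\log p_0(X_1)$ are also supplied.

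In this sampling model the estimator with gate $G$ has error exactly $\mathcal R(G)/N$.

## 4 Exact Minimaxity of the Laplace–Fisher Gate

By (2), a constant gate depends on the target only through $\Sigma$ and $A$. We first constrain just these two matrices.

**Definition 4.1 (Moment class).** Let $\bar p_0$ be a target with posterior matrices $\bar\Sigma,\bar A$. The class $\mathcal M(\bar p_0)$ consists of the targets with $\Sigma\preceq\bar\Sigma$ and $A\preceq\bar A$.

**Theorem 4.2 (Minimax form of LFGI).** *For every target $\bar p_0$, every query, and all $N,d\ge1$,*
$$
\mathfrak R_N\bigl(\mathcal M(\bar p_0)\bigr)=\frac{\alpha^2}{N\gamma^2}\operatorname{Tr}\bigl(\bar\Sigma-\gamma\bar A^{-1}\bigr)=\frac{\mathcal R(G_\star)}{N},
$$
*where $G_\star$ and $\mathcal R$ are those of $\bar p_0$. The bank average of $b+G_\star\delta$ attains this value.*

The proof is in Appendix A.

The worst case of any constant gate over $\mathcal M(\bar p_0)$ occurs at $\bar p_0$. Restricting the theorem to such gates therefore gives $\mathcal R(G)\ge\mathcal R(G_\star)$, the optimality statement of [1].

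The least favorable targets have rapidly changing gradients. The next section excludes them.

## 5 Reference Complexity under Pointwise Curvature Bounds

**Definition 5.1 (Curvature class).** For $B\succ0$ and $0<\varepsilon\le1$, let $\mathcal P=\mathcal P(B,\varepsilon)$ be the class of targets with
$$
B\preceq A_0(x)\preceq(1+\varepsilon)B\qquad\text{for all }x .
$$
Set
$$
\mathsf S=\varepsilon^2\frac{\alpha^2}{\gamma}\operatorname{Tr}B^{-1},\qquad
\Lambda=\log(eNd),\qquad k_\star=\frac{\Lambda}{\log(e+d/\Lambda)} .
$$

Note that $k_\star\ge3/4$. The class is a form of the multiplicative Hessian stability considered in [1]. For example, suppose $P\preceq H_0\preceq(1+\varepsilon)P$ with $P\succ0$. Then $p_0\in\mathcal P(\alpha^2I+\gamma P,\varepsilon)$ at every time, whatever the condition number of $P$.

**Theorem 5.2 (Sharp reference complexity).** *There are positive constants $c,C,c_0,d_0$, depending only on $r$, such that the following hold.*

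*(a) For all $N,d\ge1$,*
$$
\mathfrak R_N(\mathcal P)\le \frac{C\,\mathsf S}{Nk_\star}.
$$

*(b) If $B\succeq\alpha^2I$, $d\ge d_0$, and $N\le e^{c_0d}$, then*
$$
\mathfrak R_N^{\rm E}(\mathcal P)\ge \frac{c\,\mathsf S}{Nk_\star}.
$$

*(c) If $B\succeq\alpha^2I$, then $c\,\mathsf S\le\sup_{\mathcal P}\mathcal R(G_\star)\le\mathsf S$.*

Part (a) is proved in Appendix B.4, and parts (b) and (c) in Appendix C.5.

**Corollary 5.3 (Optimality threshold).** *Under the hypotheses of (b), the worst-case error of LFGI is of order $k_\star$ times the minimax risk, even when its population gate is supplied for free. As $d\to\infty$, LFGI is minimax up to a constant if and only if $N\le d^{O(1)}$.*

This follows by dividing (c) by (a) and (b), since $k_\star$ is bounded exactly when $\Lambda=O(\log d)$.

## 6 Finite-Reference Polynomial Gates

### 6.1 The Hessian form

Write $B=O\operatorname{diag}(\mu_j)O^\top$ with $O$ orthogonal. We pass to the whitened variable $\operatorname{diag}(\mu_j/\gamma)^{1/2}O^\top x$ and call it $x$ again. For targets in $\mathcal P$,
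$$
\rho\propto e^{-V},\qquad I\preceq\nabla^2V\preceq(1+\varepsilon)I. \tag{4}
$$
By (1), score estimates correspond to estimates $\widehat m$ of the whitened mean, and
$$
|\widehat s-s_t(y)|^2=\frac{\alpha^2}{\gamma}\sum_j\mu_j^{-1}(\widehat m_j-m_j)^2. \tag{5}
$$

Let $\mathcal F_k$ be the space of polynomial vector fields of degree at most $k$. Its dimension is $D=d\binom{d+k}{k}$. For $F\in\mathcal F_k$, the function $\mathcal SF=\operatorname{div}F-F\cdot\nabla V$ has mean zero.

**Definition 6.1 (Degree-$k$ gate).** Let $\lambda=1/(k+1)$ and
$$
\mathcal A(F,F')=\mathbb E\bigl[\operatorname{Tr}(\nabla F\,\nabla F')+F^\top\nabla^2V\,F'\bigr]+\lambda\bigl(\mathbb E[F\cdot F']-\mathbb EF\cdot\mathbb EF'\bigr).
$$
The $j$th row of the gate is the field $F^{(j)}\in\mathcal F_k$ that solves
$$
\mathcal A(F^{(j)},F')=\mathbb E[e_j\cdot F']\qquad\text{for all }F'\in\mathcal F_k. \tag{6}
$$
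The signal for $m_j$ is $x_j+\mathcal SF^{(j)}$.

For $k=0$ the vector of signals is $x-(\mathbb E\nabla^2V)^{-1}\nabla V$, which is the LFGI signal in whitened coordinates.

**Lemma 6.2 (Penalized risk).** *Assume (4), and put*
$$
J_j(F)=\operatorname{Var}(x_j+\mathcal SF)+\lambda\|F-\mathbb EF\|^2 .
$$
*For $F\in\mathcal F_k$,*
$$
\mathcal A(F,F)\ge\lambda\|F\|^2,\qquad J_j(F)-J_j(F^{(j)})=\mathcal A(F-F^{(j)},F-F^{(j)}).
$$
*Moreover, $J_j(F^{(j)})\le64\,\varepsilon^2\lambda$.*

The proof is in Appendix B.2.

### 6.2 Gate estimation and the score estimator

Let $\widehat F^{(j)}$ solve (6) with every expectation replaced by its average over a gate bank of size $n$. If this system is singular, put $\widehat F^{(j)}=e_j$.

**Proposition 6.3 (Finite-reference gate).** *Assume (4). With probability at least $1-C^{k+1}D^2/n$, we have $J_j(\widehat F^{(j)})\le65\,\varepsilon^2\lambda$ for every $j$.*

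The proof is in Appendix B.3.

**Definition 6.4 (Estimator).** Split the bank into a gate bank and a score bank, each of size $n=\lfloor N/2\rfloor$. Let $\widetilde m_j$ and $m_j^\circ$ be the score-bank averages of $x_j+\mathcal S\widehat F^{(j)}$ and $x_j-\partial_jV$, respectively. The estimate $\widehat m_j$ is the projection of $\widetilde m_j$ onto $[m_j^\circ-R,\,m_j^\circ+R]$, where $R^2=\varepsilon^2/(\lambda n)$.

The projection limits the error when the gate is poorly estimated. Theorem 5.2(a) uses this estimator with $k$ a small multiple of $k_\star$.

## 7 Targets That a Bank Cannot Distinguish

For the lower bound we need targets with different posterior means and exactly the same derivatives at all $N$ samples. The samples must also be comparably likely under each target.

**Proposition 7.1 (Least favorable prior).** *Let $d\ge d_0$, $d\le N\le e^{c_0d}$, and $0<\varepsilon\le1$. There is a prior on potentials*
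$$
V(x)=\tfrac12|x|^2-\theta\cdot x+U(x),\qquad U\text{ smooth and bounded},\quad\|\nabla^2U\|_{\rm op}\le\varepsilon/3,
$$
*with the following property. Suppose an estimator observes $N$ independent samples from the density proportional to $e^{-V}$, together with the derivatives of $V$ of orders $0,\dots,r$ at those samples. Then its Bayes risk satisfies*
$$
\mathbb E(\widehat m_j-m_j)^2\ge\frac{c\,\varepsilon^2}{Nk_\star}\qquad\text{for every }j .
$$

The proof occupies Appendices C.1–C.4.

The perturbation $U$ is a truncated Gaussian field whose angular degree $k$ is of order $k_\star$. At this degree, typical samples interact very weakly through the field. A tilt of $\theta$ of size $\varepsilon/\sqrt{Nk}$ can then be cancelled to order $r$ at every sample by a bounded shift of the Gaussian coefficients. The shift is negligible on almost all of the posterior mass, so the tilt still moves the mean.

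## 8 Discussion

### 8.1 What this paper establishes

Under bounds on the two moments that enter LFGI, no estimator has a smaller worst-case error than the gate. Under pointwise curvature bounds the gate can be improved, and the largest possible gain is of order $k_\star$. In the range of Theorem 5.2(b), energy values and higher derivatives change the minimax risk by at most a constant factor.

### 8.2 When richer gates help

A worst-case gain by a large fixed factor $M$ requires $d^{\Theta(M)}$ samples, and that many suffice. Richer gates may help much sooner on particular structured targets, since our lower bounds concern the worst case.

### 8.3 Limitations and future directions

Both theorems concern independent posterior samples. They do not cover OU-weighted banks drawn from $p_0$, or new derivative evaluations at chosen points. Theorem 4.2 excludes energy values. Theorem 5.2 is sharp only up to constants, and its estimator uses $B$ and $\varepsilon$. The sharp rates for large $\varepsilon$ and for $N>e^{c_0d}$ are not determined here. We report no numerical experiments.

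## Appendix A. Proof of Theorem 4.2

**Upper bound.** For fixed $G$, the matrix (2) is monotone in $\Sigma$ and $A$. Take $G=\alpha^2\bar A^{-1}$ and apply (3).

**Coordinates.** By (3), $\bar\Sigma\succeq\gamma\bar A^{-1}$. Choose $L$ with
$$
\bar\Sigma=LL^\top,\qquad L^\top(\bar A/\gamma)L=\operatorname{diag}(1+v_j),\qquad v_j\ge0 .
$$
Write $x=Lu$, and let $m$ now denote the mean of $u$. The class consists of the targets for which $u$ has posterior covariance at most $I$ and Fisher information at most $\operatorname{diag}(1+v_j)$. By (1), it suffices to show that every estimator satisfies
$$
\sup\mathbb E|L(\widehat m-m)|^2\ge\frac1N\sum_j|Le_j|^2\frac{v_j}{1+v_j}. \tag{7}
$$
Assume first that every $v_j$ is positive.

**The prior.** Fix $w>0$, $\sigma_j\in(0,1)$, and $\nu_j>0$ with $\sigma_j^{-2}+\nu_j<1+v_j$. Take independent variables $\theta_j\sim\mathcal N(0,w)$ and $\xi_{jl}\sim\mathcal N(0,\nu_j)$.

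Let $T_n$ be a smooth rounded tent supported in $(0,1)$. We require $|T_n'|\le1$, with $T_n'=\pm1$ on two open intervals of total length at least $1-1/n$. Let $q\ge0$ be smooth, vanish on $(-\infty,0]$, and equal $z^4$ for $z\ge1$. Give $u$ the posterior density proportional to $\prod_je^{-V_j(u_j)}$, where
$$
V_j(z)=\frac{(z-\theta_j)^2}{2\sigma_j^2}+U_j(z)+q(|z|-n),\qquad
U_j(z)=\frac1n\sum_{l=-n^2}^{n^2-1}\xi_{jl}T_n(nz-l).
$$
Because of the quartic tails, dividing this density by the OU likelihood gives an integrable function. After normalization it is a target satisfying Assumption 3.1.

**Membership in the class.** All limits here are in probability as $n\to\infty$. Let $\varphi_j$ be the $\mathcal N(\theta_j,\sigma_j^2)$ density. We have $\sup|U_j|\le\max_l|\xi_{jl}|/n\to0$. The $j$th factor therefore converges to $\varphi_j$ in total variation and in its first two moments.

Next, $\int U_j'^2\varphi_j=\sum_la_l\xi_{jl}^2$. The weights $a_l\ge0$ are independent of the $\xi_{jl}$, with $\max_la_l=O(1/n)$ and $\sum_la_l\to1$. By Chebyshev's inequality the integral tends to $\nu_j$. Integration by parts gives $\int U_j'(z)(z-\theta_j)\varphi_j\to0$, and also $\int q'(|z|-n)^2\varphi_j\to0$.

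Thus the Fisher information of the $j$th factor is at most $\sigma_j^{-2}+\nu_j+o(1)$. The target lies in $\mathcal M(\bar p_0)$ with probability tending to one.

**The limiting experiment.** At a total variation cost $o(1)$, replace the samples by draws from $\prod_j\varphi_j$ that are independent of the $\xi_{jl}$. With probability tending to one, for each $j$ their $j$th coordinates lie in distinct cells of $[-n,n]$ and in the linear parts of the tents. At such a point $z$,
$$
z-\sigma_j^2V_j'(z)=\theta_j\mp\sigma_j^2\xi_{jl},\qquad V_j''(z)=\sigma_j^{-2},
$$
and all higher derivatives vanish.

Hence the joint law of $\theta$ and the bank converges in total variation to that of a Gaussian experiment. In it, each $\theta_j$ is observed $N$ times with variance $\sigma_j^2$ and $N$ times with variance $\sigma_j^4\nu_j$, with independent errors. The posterior of $\theta$ is Gaussian with covariance $\operatorname{diag}(\Gamma_j)$, where
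$$
\Gamma_j=\bigl(w^{-1}+N\sigma_j^{-2}+N\sigma_j^{-4}\nu_j^{-1}\bigr)^{-1}.
$$

The truncated loss $\min\{|L(\widehat m-m)|^2,M\}$ is bounded and uniformly continuous in $m$, and $m-\theta\to0$. By Anderson's inequality [20], translating a centered Gaussian cannot increase the probability of a symmetric convex set. The left side of (7) is therefore at least $\mathbb E\min\{|LZ|^2,M\}$, where $Z\sim\mathcal N(0,\operatorname{diag}\Gamma_j)$. Letting $M,w\to\infty$, $\sigma_j\to1$, and $\nu_j\to v_j$ proves (7).

**Degenerate coordinates.** If $v_j=0$, then $u_j+\partial_j\log\bar\rho$ has variance $1-2+1=0$. So the posterior $\bar\rho$ of $\bar p_0$ has an independent Gaussian factor of unit variance in $u_j$. Keep these factors and use the construction above in the remaining coordinates.

In the retained coordinates, the new log-target has the same quadratic part as $\log\bar p_0$. This part is negative definite because $\bar p_0$ is integrable. Integrating these coordinates out produces the exponential of a quadratic in the others, which the quartic tails dominate. The new target is thus integrable. The retained coordinates contribute zero to (7), and the rest of the proof is unchanged. ∎

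## Appendix B. Proofs for the Upper Bound

We use two standard facts.

**(F1)** Suppose $aI\preceq\nabla^2V\preceq a'I$ with $a>0$. The law proportional to $e^{-V}$ has covariance between $I/a'$ and $I/a$. It satisfies $\operatorname{Var}f\le a^{-1}\mathbb E|\nabla f|^2$, and $\mathbb P(f-\mathbb Ef>z)\le e^{-az^2/2}$ for 1-Lipschitz $f$ and $z>0$. These are the Cramér–Rao, Brascamp–Lieb, and Bakry–Émery inequalities; see [21].

**(F2)** Under a log-concave law, every polynomial $p$ of degree at most $k$ satisfies $\|p\|_{L^4}\le C^k\|p\|_{L^2}$, with $C$ universal [22].

### B.1 Heat-flow preliminaries

Assume (4). Let $Z_\tau=X+\sqrt\tau\,\xi$, where $X\sim\rho$ and $\xi$ is an independent standard Gaussian. Write $e^{-V_\tau}$ for the density of $Z_\tau$, and put $Q_\tau f(z)=\mathbb E[f(X)\mid Z_\tau=z]$. Norms and inner products of functions of $z$ are taken under $e^{-V_\tau}$.

Since $\nabla^2V_\tau=I/\tau-\operatorname{Cov}(X\mid Z_\tau)/\tau^2$, (F1) gives
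$$
0\preceq M_\tau:=(1+\tau)\nabla^2V_\tau-I\preceq\frac{\varepsilon}{1+\tau}I. \tag{8}
$$
Put $\mathcal D=\partial_\tau-\frac12\Delta+\nabla V_\tau\cdot\nabla$. Both $e^{-V_\tau}$ and $e^{-V_\tau}Q_\tau f$ solve the heat equation. Consequently
$$
\mathcal DQ_\tau f=0,\qquad
\mathcal D\nabla Q_\tau f=-\nabla^2V_\tau\nabla Q_\tau f,\qquad
\frac{d}{d\tau}\|f_\tau\|^2=2\langle f_\tau,\mathcal Df_\tau\rangle-\|\nabla f_\tau\|^2 . \tag{9}
$$
We apply (9) only to $f$ of polynomial growth and to fields $f_\tau$ formed from such $Q_\tau f$ and their gradients. All derivatives involved are polynomials in conditional moments. They grow polynomially, locally uniformly in $\tau>0$, which justifies the differentiations and integrations by parts; see [17, Section 2].

The next lemma is the known decay argument credited in Section 2. We include the proof for completeness.

**Lemma B.1.** *Let $w$ have polynomial growth and be orthogonal in $L^2(\rho)$ to all polynomials of degree at most $k$. Then $(1+\tau)^{k+1}\|Q_\tau w\|^2$ is nonincreasing on $(0,\infty)$.*

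*Proof.* Assume $w\ne0$. Put $w_\tau=Q_\tau w$ and $\phi=\|w_\tau\|^2$, which is positive because Gaussian convolution is injective. Let $L_\tau=\Delta-\nabla V_\tau\cdot\nabla$. By (9),
$$
\phi'=-\|\nabla w_\tau\|^2=\langle w_\tau,L_\tau w_\tau\rangle .
$$
Using (9) and Bochner's formula, and then Cauchy–Schwarz and (8), we get
$$
\phi''=\|L_\tau w_\tau\|^2+\langle\nabla w_\tau,\nabla^2V_\tau\nabla w_\tau\rangle\ge\frac{\phi'^2}{\phi}-\frac{\phi'}{1+\tau}.
$$
Thus $\log\phi$ is convex as a function of $\log(1+\tau)$.

Translate so that $\mathbb EX=0$. By Jensen's inequality, $e^{-V_\tau}$ is at least $e^{-\mathbb E|X|^2/(2\tau)}$ times the $\mathcal N(0,\tau I)$ density. With $X'$ an independent copy of $X$, a Gaussian integration gives
$$
\phi(\tau)\le e^{\mathbb E|X|^2/(2\tau)}\,\mathbb E\bigl[w(X)w(X')e^{X\cdot X'/\tau}\bigr]=O(\tau^{-k-1})\qquad(\tau\to\infty).
$$
Here the Taylor terms of order at most $k$ vanish by orthogonality, and the Gaussian tails of $X$ control the remainder. So $\log\phi+(k+1)\log(1+\tau)$ is convex in $\log(1+\tau)$ and bounded above at infinity. It is therefore nonincreasing. ∎

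### B.2 Proof of Lemma 6.2

Integration by parts gives $\mathbb E[f\,\mathcal SF]=-\mathbb E[\nabla f\cdot F]$. Also $\partial_i\mathcal SF=\mathcal S(\partial_iF)-(\nabla^2V\,F)_i$. Together these yield
$$
\mathcal A(F,F)=\|\mathcal SF\|^2+\lambda\|F-\mathbb EF\|^2,\qquad
J_j(F)=\operatorname{Var}x_j-2\,\mathbb E[e_j\cdot F]+\mathcal A(F,F).
$$
Since $\mathbb E[(x-m)\mathcal SF]=-\mathbb EF$ and $\Sigma\preceq I$, we have $|\mathbb EF|\le\|\mathcal SF\|$. The first two claims follow.

For the last claim, let $F=F^{(j)}$ and $J=J_j(F)$, and put
$$
h=x_j-m_j+\mathcal SF,\qquad p=\lambda(F-\mathbb EF).
$$
Equation (6) says that $w=\nabla h-p$ is orthogonal to $\mathcal F_k$. Testing it against constants and against $F$ gives
$$
\mathbb E\nabla h=0,\qquad J=\|h\|^2+\lambda^{-1}\|p\|^2=\mathbb E[h(x_j-m_j)]. \tag{10}
$$

Define $\Xi_\tau=Q_\tau\nabla h-(1+\tau)\nabla Q_\tau h$. Conditional integration by parts and direct differentiation give
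$$
Q_\tau\nabla h=\operatorname{Cov}(h,\nabla V+X/\tau\mid Z_\tau),\qquad
\nabla Q_\tau h=\tau^{-1}\operatorname{Cov}(h,X\mid Z_\tau).
$$
Hence $\Xi_\tau=\operatorname{Cov}(h,\nabla V-X\mid Z_\tau)$.

The map $\nabla V-x$ is $\varepsilon$-Lipschitz, so by (F1) its conditional covariance is at most $\varepsilon^2\tau I$. The conditional covariance of $\nabla V+X/\tau$ is a Fisher information, and is at most $(2+1/\tau)I$. At $\tau=\lambda\le1$, Cauchy–Schwarz and (10) give
$$
\|\Xi_\lambda\|\le\varepsilon\sqrt{\lambda J},\qquad
\|Q_\lambda w\|\le\sqrt{3J/\lambda}+\sqrt{\lambda J}\le3\sqrt{J/\lambda}.
$$
Apply Lemma B.1 to the components of $w$. For $\tau\ge\lambda$,
$$
\|Q_\tau\nabla h\|\le3\sqrt{J/\lambda}\Bigl(\frac{1+\lambda}{1+\tau}\Bigr)^{(k+1)/2}+\sqrt{\lambda J}. \tag{11}
$$

By (9),
$$
\mathcal D\Xi_\tau=M_\tau\nabla Q_\tau h=\frac{M_\tau}{1+\tau}\bigl(Q_\tau\nabla h-\Xi_\tau\bigr).
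$$
Since $M_\tau\succeq0$, (8) and (9) imply
$$
\frac d{d\tau}\|\Xi_\tau\|^2\le\frac{2\varepsilon}{(1+\tau)^2}\|\Xi_\tau\|\,\|Q_\tau\nabla h\| .
$$
Integrate from $\lambda$, using (11) and
$$
\int_\lambda^\infty\frac1{(1+\tau)^{2}}\Bigl(\frac{1+\lambda}{1+\tau}\Bigr)^{(k+1)/2}d\tau\le2\lambda .
$$
This gives $\|\Xi_\tau\|\le(1+6+1)\,\varepsilon\sqrt{\lambda J}$ for all $\tau\ge\lambda$.

Finally, since $\mathbb E\nabla h=0$,
$$
\mathbb E\,\Xi_\tau(Z_\tau)=-\frac{1+\tau}{\tau}\,\mathbb E\bigl[(h(X)-Q_\tau h(Z_\tau))(X-m)\bigr].
$$
Lemma B.1 with $k=0$ shows that $\|Q_\tau h\|\to0$ as $\tau\to\infty$. The right side thus tends to $-\mathbb E[h(X-m)]$. By (10), $J\le8\varepsilon\sqrt{\lambda J}$, which is the claim. ∎

### B.3 Proof of Proposition 6.3

We first bound derivatives of polynomials. Let $a_k$ be the best constant in $\|\partial_ip\|\le a_k\|p\|$ over all $i$ and all $p$ of degree at most $k$. The function $\partial_iV$ is centered and 2-Lipschitz, so $\|\partial_iV\|_{L^4}\le C$. By (F2),
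$$
\|\partial_ip\|^2=\mathbb E\bigl[p\,(\partial_iV\,\partial_ip-\partial_i^2p)\bigr]\le(C^k+a_{k-1})\|p\|\,\|\partial_ip\| .
$$
Since $a_0=0$, it follows that $a_k\le C^k$.

Choose an orthonormal basis $(F_a)$ of $\mathcal F_k$ whose elements are orthonormal scalar polynomials times coordinate vectors. Consider the functions
$$
\operatorname{Tr}(\nabla F_a\nabla F_{a'})+F_a^\top\nabla^2VF_{a'},\qquad F_a\cdot F_{a'},\qquad e_j\cdot F_a,\qquad\varepsilon^{-1}F_a^\top(\nabla^2V-I)e_j .
$$
There are at most $4D^2$ of them. Each has second moment at most $C^{k+1}$, by (F2) and the bound on $a_k$. Let $\zeta$ be the Euclidean norm of the vector of errors in their gate-bank averages. Then $\mathbb E\zeta^2\le C^{k+1}D^2/n$. By Markov's inequality, $\zeta\le\lambda^2/12$ with the stated probability.

Work on this event. Put $\mathcal L(F)=-\mathbb E[F^\top(\nabla^2V-I)e_j]$, and mark empirical versions with hats. Then
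$$
|(\widehat{\mathcal A}-\mathcal A)(F,F')|\le5\zeta\|F\|\|F'\|,\qquad|(\widehat{\mathcal L}-\mathcal L)(F)|\le\varepsilon\zeta\|F\| .
$$
In particular $\widehat{\mathcal A}(F,F)\ge\frac12\mathcal A(F,F)$.

The field $\Theta=F^{(j)}-e_j$ solves $\mathcal A(\Theta,\cdot)=\mathcal L$, so $\|\Theta\|\le\varepsilon/\lambda$. Likewise $\widehat F^{(j)}-e_j$ solves the empirical version of this equation. For $E=\widehat F^{(j)}-F^{(j)}$ we obtain
$$
\tfrac12\mathcal A(E,E)\le\widehat{\mathcal A}(E,E)=(\widehat{\mathcal L}-\mathcal L)(E)-(\widehat{\mathcal A}-\mathcal A)(\Theta,E)\le6\zeta\varepsilon\lambda^{-3/2}\mathcal A(E,E)^{1/2}.
$$
Hence $\mathcal A(E,E)\le\varepsilon^2\lambda$, and Lemma 6.2 completes the proof. ∎

### B.4 Proof of Theorem 5.2(a)

The function $x_j-\partial_jV$ is $\varepsilon$-Lipschitz with mean $m_j$. By (F1), its average $m_j^\circ$ over $n$ samples satisfies
$$
\mathbb E(m_j^\circ-m_j)^2\le\varepsilon^2/n,\qquad\mathbb E(m_j^\circ-m_j)^4\le C\varepsilon^4/n^2. \tag{12}
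$$

Fix a small universal constant $a>0$. If $\Lambda<a^{-1}\log(ed)$, then $k_\star$ is bounded by a constant. In that case $m^\circ$, computed from all $N$ samples, proves the claim by (5).

Otherwise $\log(ed)\le a\Lambda$ and $\log N\ge(1-a)\Lambda$. Take $k=\lfloor ak_\star\rfloor\le a\Lambda$. Since $z\log(e+ed/z)$ is increasing in $z$,
$$
\log\binom{d+k}{k}\le ak_\star\log\Bigl(e+\frac{ed}{ak_\star}\Bigr)\le a\bigl(2+\log(1/a)\bigr)\Lambda .
$$
For $a$ small enough, the failure probability in Proposition 6.3 is therefore at most $\lambda^2$.

If $|m_j^\circ-m_j|\le R$, then $|\widehat m_j-m_j|\le\min\{|\widetilde m_j-m_j|,2R\}$. Otherwise $|\widehat m_j-m_j|\le2|m_j^\circ-m_j|$. Given the gate bank, $\widetilde m_j$ is unbiased with variance at most $J_j(\widehat F^{(j)})/n$. Using (12),
$$
\mathbb E(\widehat m_j-m_j)^2\le\frac{65\varepsilon^2\lambda}{n}+4R^2\lambda^2+\frac{4\,\mathbb E(m_j^\circ-m_j)^4}{R^2}\le\frac{C\varepsilon^2\lambda}{n}.
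$$
Since $\lambda\le1/(ak_\star)$, summing in (5) proves (a). ∎

## Appendix C. Proofs for the Lower Bound

In C.1–C.4 we assume $d_0\le d\le N\le e^{c_0d}$ and write $\hat x=x/|x|$. The constants are chosen in this order: $C_1$, $c_1$, $C_2\ge1$, $K\ge128$, $c_0$, $d_0$. The generic constant $C$ does not depend on $K$. Put
$$
\beta=C_2\sqrt{\frac{\log N}{d}},\qquad k=\text{the least odd integer with }\beta^k\le N^{-K},\qquad\ell=\sqrt{d/k}.
$$
For small $c_0$ we have $\log(1/\beta)\ge\frac14\log(e+d/\Lambda)$. Also $\beta\ge N^{-1/2}$. Hence
$$
2K\le k\le\min\{2+4Kk_\star,\ d\},\qquad1\le\ell\le\sqrt d/16. \tag{13}
$$

### C.1 The prior

Define the feature map
$$
\Phi(x)=\bigoplus_{(i,n)}(x/\sqrt d)^{\otimes i}\otimes\hat x^{\otimes nk},\qquad0\le i\le r,\quad1\le n\le4r+2,\quad i\equiv n \pmod 2 .
$$
It is even because $k$ is odd. Let $g$ be a standard Gaussian vector in this finite-dimensional tensor space, and set $W_g=\langle g,\Phi\rangle$. We use two shells,
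$$
\mathsf D=\{\sqrt d/4<|x|<4\sqrt d\},\qquad\mathsf D_0=\{\sqrt d/2\le|x|\le2\sqrt d\}.
$$

**Derivative bounds.** We claim that
$$
\|\nabla^i\Phi(x)\|_{\rm op}\le C\ell^{-i}\qquad(x\in\mathsf D,\ 0\le i\le3). \tag{14}
$$
Take a unit vector $a$ and a complex number $z$ with $|z|\le\ell\le|x|/4$. The holomorphic continuation of $(x+za)/|x+za|$ equals $\hat x+zv+O(|z|^2/d)$, where $v\perp\hat x$ is real and $|v|\le1/|x|$. Its squared Hermitian norm is at most $1+C/k$. So the continuation of $\Phi(x+za)$ has norm at most $C$. Cauchy's estimate and polarization give (14).

**The good set.** Let $\mathsf M_g(x)=\max_{0\le i\le2}\ell^i\|\nabla^iW_g(x)\|_{\rm op}$ and
$$
\mathsf G_g=\Bigl\{x\in\mathsf D_0:\ \sup_{|x'-x|\le2\ell}\mathsf M_g(x')\le C_1\sqrt d\Bigr\}.
$$
Fix $x\in\mathsf D_0$ and $i\le2$. Consider the Gaussian process $\ell^i\nabla^iW_g(x')[a,\dots,a]$, indexed by $|x'-x|\le2\ell$ and $|a|\le1$. By (14), it has bounded variance and is $C$-Lipschitz in $L^2$ as a function of $(x'/\ell,a)$. The Sudakov–Fernique inequality bounds its expected supremum by $C\sqrt d$. Gaussian concentration [23] then gives, for large $C_1$,
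$$
\mathbb P(x\notin\mathsf G_g)\le e^{-6d}. \tag{15}
$$

**Truncation.** We use the Lasry–Lions theorem [24]. If $f$ is bounded and 1-Lipschitz and $a>0$, then
$$
x\mapsto\sup_z\inf_{z'}\Bigl\{f(z')+\frac{|z-z'|^2}{4a}-\frac{|x-z|^2}{2a}\Bigr\}
$$
is 1-Lipschitz, lies within $a$ of $f$, and has an $a^{-1}$-Lipschitz gradient.

Let $\mathsf B_g$ be the complement of $\{x\in\mathsf D:\mathsf M_g(x)<2C_1\sqrt d\}$. Apply the theorem to $f=\min\{\operatorname{dist}(\cdot,\mathsf B_g),\ell\}$ with $a=\ell/16$. Mollify the result radially at radius $\ell/16$, and compose with a smooth step that rises from 0 to 1 on $[\ell/4,3\ell/4]$.

This gives a smooth even cutoff $\chi_g$, measurable in $g$. It vanishes near $\mathsf B_g$, equals 1 at distance at least $\ell$ from $\mathsf B_g$, and satisfies $\|\nabla^i\chi_g\|_{\rm op}\le C\ell^{-i}$ for $i\le2$. Set
$$
U_g=\sigma\chi_gW_g,\qquad\sigma=c_1\varepsilon\ell^2/\sqrt d .
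$$
For small $c_1$, the product rule gives, for every $g$ and everywhere on $\mathbb R^d$,
$$
\|\nabla^2U_g\|_{\rm op}\le\varepsilon/3,\qquad|U_g|\le\varepsilon d .
$$

The prior is the law of $\omega=(g,\theta)$, where $\theta\sim\mathcal N(0,I/d)$ is independent of $g$. The potential and its normalizing constant are
$$
V_\omega=\tfrac12|x|^2-\theta\cdot x+U_g,\qquad Z_\omega=\int e^{-V_\omega}.
$$

### C.2 Typical banks

Call a density $\nu$ *admissible* if it is proportional to $\exp(-|x|^2/2+\vartheta\cdot x-U)$, where $|\vartheta|\le11$, $U$ is even, $|U|\le d$, and $\|\nabla^2U\|_{\rm op}\le1/3$.

By (F1), the covariance of $\nu$ lies between $\frac34I$ and $\frac32I$. Its mean vanishes at $\vartheta=0$, and the derivative of the mean in $\vartheta$ is the covariance. So the mean has norm at most 17. For large $C_2$, (F1) now gives
$$
\nu(\mathsf D_0^c)\le2e^{-cd},\qquad\nu\{x\in\mathsf D_0:|\hat x\cdot a|>\beta\}\le N^{-13}\quad\text{for }|a|=1. \tag{16}
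$$
Also $\nu\le e^{2d}(2\pi)^{-d/2}$ pointwise.

Let $\Omega_0$ be the event on which
$$
|\theta|\le10,\qquad e^{2d}(2\pi)^{-d/2}\operatorname{vol}(\mathsf D_0\setminus\mathsf G_g)\le e^{-d}.
$$
Since $\operatorname{vol}\mathsf D_0\le(8\pi e)^{d/2}$, (15) and Markov's inequality give $\mathbb P(\Omega_0)\ge0.98$. On $\Omega_0$, every admissible $\nu$ satisfies $\nu(\mathsf D_0\setminus\mathsf G_g)\le e^{-d}$.

Fix a coordinate $j$. Call $\mathbf X=(X_1,\dots,X_N)$ *separated* if
$$
X_l\in\mathsf D_0\ \text{ for all }l,\qquad|\hat X_l\cdot\hat X_{l'}|\le\beta\ \text{ for }l\ne l',\qquad\sum_lX_{lj}^2\le3000N .
$$
Let $\mathcal E$ be the event that $\Omega_0$ holds, $\mathbf X$ is separated, and every $X_l$ lies in $\mathsf G_g$. On $\Omega_0$ we have $\mathbb E[X_{lj}^2\mid\omega]\le291$. So (16), a union bound, and Markov's inequality give $\mathbb P(\mathcal E)\ge1/2$ for small $c_0$.

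On $\mathcal E$, put $\mathsf T=\{x\in\mathsf G_g:|\hat x\cdot\hat X_l|\le\beta\text{ for all }l\}$. The same bounds give
$$
\nu(\mathsf T^c)\le N^{-10}\qquad\text{for every admissible }\nu. \tag{17}
$$

### C.3 Exact cancellation at the samples

**Lemma C.1.** *For every separated $\mathbf X$ there is a vector $\mathsf h$, depending measurably on $\mathbf X$ alone, such that $h=\langle\mathsf h,\Phi\rangle$ satisfies:*

1. *$h(x)-x_j$ and its derivatives up to order $r$ vanish at every $X_l$;*
2. *$|\mathsf h|^2\le CN\ell^2$;*
3. *$|h(x)|\le N^{-2}$ whenever $x\in\mathsf D_0$ and $|\hat x\cdot\hat X_l|\le\beta$ for all $l$.*

*Proof.* Put
$$
\psi_1(z)=\frac{\int_0^z(1-u^2)^r\,du}{\int_0^1(1-u^2)^r\,du},\qquad\psi_0=\psi_1^2 .
$$
These polynomials are odd and even, respectively, and have degree at most $4r+2$. They vanish at 0 and equal $1+O(|z-1|^{r+1})$ near 1.

Let $P=\sum_{i\le r}P^{[i]}$ be a polynomial written in homogeneous parts. Identify each part with a symmetric tensor, and let $|P|$ be the Euclidean norm of these tensors. For $X\in\mathsf D_0$ define
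$$
E_XP(x)=\sum_{i\le r}P^{[i]}(x)\,\psi_{i\bmod2}\bigl((\hat x\cdot\hat X)^k\bigr).
$$
The degree-$r$ Taylor polynomial of $E_XP$ at $X$ is $P$.

Each block of $\Phi(x)$ is a symmetric tensor. Hence $E_XP=\langle\mathsf E_XP,\Phi\rangle$, where block $(i,n)$ of $\mathsf E_XP$ is $d^{i/2}\operatorname{Sym}(P^{[i]}\otimes\hat X^{\otimes nk})$ times the coefficient of $z^n$ in $\psi_{i\bmod2}$. In particular $|\mathsf E_XP|\le N^C|P|$.

Suppose $x\in\mathsf D_0$ and $|\hat x\cdot\hat X|\le\beta$. After at most $r$ differentiations, every term of $E_XP$ still contains the factor $(\hat x\cdot\hat X)^{k-r}$. Since $k\le d\le N$ and $\beta^{k-r}\le N^{r/2-K}$,
$$
|\nabla^iE_XP(x)|\le N^{C-K}|P|\qquad(0\le i\le r). \tag{18}
$$

Let $T_{ll'}P$ be the degree-$r$ Taylor polynomial of $E_{X_{l'}}P$ at $X_l$. For $l\ne l'$, (18) gives $\|T_{ll'}\|_{\rm op}\le N^{C-K}$. For large $K$, a Neumann series therefore solves
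$$
P_l+\sum_{l'\ne l}T_{ll'}P_{l'}=x_j\qquad(1\le l\le N),
$$
with $|P_l-x_j|\le N^{C-K}$. Put $\mathsf h=\sum_l\mathsf E_{X_l}P_l$. Property 1 holds by construction, and property 3 follows from (18).

For property 2, let $a,a'$ be unit vectors and $M\ge1$. Then
$$
\bigl\langle\operatorname{Sym}(e_j\otimes a^{\otimes M}),\operatorname{Sym}(e_j\otimes a'^{\otimes M})\bigr\rangle=\frac{(a\cdot a')^M+Ma_ja_j'(a\cdot a')^{M-1}}{M+1}.
$$
It follows that
$$
|\mathsf E_{X_l}x_j|^2\le Cd\bigl(k^{-1}+\hat X_{lj}^2\bigr)\le C(\ell^2+X_{lj}^2),
$$
and that the inner products for $l\ne l'$ are at most $Cd\beta^{k-1}\le N^{C-K}$ in absolute value. The corrections $P_l-x_j$ change $\mathsf h$ by at most $N^{C-K}$. Summing, and using $\ell\ge1$ and $\sum_lX_{lj}^2\le3000N$, proves property 2. ∎

### C.4 Proof of Proposition 7.1

Let $\eta=\varepsilon/\sqrt{Nk}$. For separated $\mathbf X$ define
$$
\omega^\pm=(g^\pm,\theta^\pm)=\bigl(g\pm\eta\mathsf h/\sigma,\ \theta\pm\eta e_j\bigr).
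$$
Lemma C.1, together with $d/\ell^2=k$ and $d\le N$, gives
$$
|g^\pm-g|^2\le C,\qquad d\eta^2\le1. \tag{19}
$$
The next three steps take place on $\mathcal E$.

**The observations agree.** By (14) and (19), $\mathsf M_{g^\pm}\le\mathsf M_g+C$ on $\mathsf D$. For $d\ge d_0$, it follows that $\chi_g=\chi_{g^\pm}=1$ near every point of $\mathsf G_g$. Put $R^\pm=U_{g^\pm}-U_g$. Then
$$
V_{\omega^\pm}-V_\omega=\mp\eta x_j+R^\pm,\qquad R^\pm=\pm\eta h\ \text{ near }\mathsf G_g .
$$
By property 1, the three potentials have the same derivatives of orders $0,\dots,r$ at every sample.

**The means differ.** For $u\in[0,1]$, let $\nu_u^\pm\propto\exp\{-(1-u)V_\omega-uV_{\omega^\pm}\}$. Write $m^\pm(u)$ for its mean and $Z^\pm(u)$ for its normalizing constant. These densities are admissible. By property 3, (17), and $\eta\ge\varepsilon/N$,
$$
\|R^\pm\|_{L^2(\nu_u^\pm)}\le\eta N^{-2}+2\varepsilon dN^{-5}\le\eta/N .
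$$
Consequently
$$
\pm\frac d{du}m_j^\pm(u)=\eta\operatorname{Var}_{\nu_u^\pm}(x_j)\mp\operatorname{Cov}_{\nu_u^\pm}(x_j,R^\pm)\in[\eta/2,\,2\eta]. \tag{20}
$$
In particular $|m_j(\omega^\pm)-m_j(\omega)|\ge\eta/2$.

**One of the shifts is comparably likely.** By (20),
$$
\frac d{du}\log Z^\pm(u)=\pm\eta\,m_j^\pm(u)-\mathbb E_{\nu_u^\pm}R^\pm\le\pm\eta\,m_j(\omega)+2\eta^2+\eta/N .
$$
Integrating and adding the two signs gives
$$
N\log\frac{Z_{\omega^+}Z_{\omega^-}}{Z_\omega^2}\le4N\eta^2+2\eta\le6 .
$$
The joint density of $(\omega,\mathbf X)$ is $f=\pi(\omega)Z_\omega^{-N}\exp\{-\sum_lV_\omega(X_l)\}$, where $\pi$ is the Gaussian prior density. Let $f^\pm$ be its values at $(\omega^\pm,\mathbf X)$. The energies at the samples agree, so by (19),
$$
\frac{f^+f^-}{f^2}\ge\exp\bigl(-|g^+-g|^2-d\eta^2-6\bigr)\ge c .
$$
Hence $\max\{f^+,f^-\}\ge cf$ on $\mathcal E$.

**Conclusion.** By conditioning on any independent randomization, we may assume the estimator is deterministic. Let $L=(\widehat m_j-m_j(\omega))^2$, and let $L^\pm$ be the losses at $(\omega^\pm,\mathbf X)$. On $\mathcal E$ the three estimates coincide, so $L+L^\pm\ge\eta^2/8$ for both signs.

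Each map $(\omega,\mathbf X)\mapsto(\omega^\pm,\mathbf X)$ translates $\omega$ by a vector that depends only on $\mathbf X$. It is thus injective and preserves Lebesgue measure. Therefore
$$
3\,\mathbb EL\ge\int_{\mathcal E}\bigl(Lf+L^+f^++L^-f^-\bigr)\ge c\,\eta^2\,\mathbb P(\mathcal E)\ge\frac{c\,\varepsilon^2}{Nk}.
$$
Since $K$ depends only on $r$, (13) gives the stated bound. The prior does not depend on $j$, so the bound holds for all coordinates under the same prior. ∎

### C.5 Proof of Theorem 5.2(b) and (c)

Whiten as in Section 6.1, using $(1+\varepsilon/2)B$ in place of $B$. This changes the weights in (5) by a factor between $2/3$ and $1$.

Let $V$ be smooth, with $\|\nabla^2V-I\|_{\rm op}\le\varepsilon/3$, and suppose that $V-|x|^2/2$ grows at most linearly. Then $V$ is the posterior potential of a target in $\mathcal P$. Indeed, for $\varepsilon\le1$,
$$
(1+\varepsilon/2)(1-\varepsilon/3)\ge1,\qquad(1+\varepsilon/2)(1+\varepsilon/3)\le1+\varepsilon,
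$$
and $e^{-V}$ divided by the OU likelihood is integrable because $(1+\varepsilon/2)B\succ\alpha^2I$. The bank with energies is a known function of the samples and the derivatives of $V$ of orders $0,\dots,r$ at them.

**Part (b).** If $N\ge d$, sum Proposition 7.1 with the weights in (5).

If $N<d$, let $d'=\max\{N,d_0\}\le d$, with $d_0$ large enough that $d'\le e^{c_0d'}$. Take the $d'\lfloor d/d'\rfloor\ge d/2$ coordinates of largest weight and split them into blocks of size $d'$. On the blocks use independent copies of the prior of Proposition 7.1, with dimension and sample size both equal to $d'$. Make the other coordinates standard Gaussian.

For a given block, the other blocks act as independent randomization. Having $N\le d'$ samples cannot reduce the Bayes risk. Also $d'\le d_0N$, and $k_\star$ is bounded when the sample size equals the dimension. Each selected coordinate therefore has Bayes risk at least $c\varepsilon^2/N$. These coordinates carry at least half of the total weight, and $k_\star\ge3/4$, so (b) follows.

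**Part (c).** The signal $x-\nabla V$ of Section 6 comes from a constant gate. So (12) with $n=1$ and (5) give $\mathcal R(G_\star)\le\mathsf S$.

For the lower bound, use the present whitening and take
$$
V=\sum_j\Bigl(\frac{x_j^2}2+\frac\varepsilon3\sin x_j\Bigr).
$$
The matrix $\mathbb E\nabla^2V$ is diagonal, so the $j$th LFGI signal is $(1-a)x_j-\frac{a\varepsilon}{3}\cos x_j$ for some $a\in\mathbb R$. The density of $x_j$ is bounded below on $[-1,1]$ by a universal constant, and $1,z,\cos z$ are linearly independent there. The variance of the signal is thus at least
$$
c\bigl\{(1-a)^2+a^2\varepsilon^2\bigr\}\ge c\,\varepsilon^2/2 .
$$
Summing in (5) completes the proof. ∎
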